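# Limits of least-squares methods for flow control: steady planar Navier–Stokes flow in perforated discs is PPAD-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least-squares methods for the control of Stokes flows rest on the fact that the state equation can be traded for the stationarity condition of a computable functional. The possibility of such a trade for the Navier–Stokes equations is examined. It is shown that approximating a steady two-dimensional no-slip flow is PPAD-hard when the domain, a disc with circular holes, is part of the input. The holes are exponentially small and the force is exponentially large near them. However, the data have polynomial bit length, only inverse polynomial accuracy is required, and every solution has arbitrarily small local Reynolds number. Hence, unless PPAD is contained in PLS, this problem has no efficiently computable minimization principle that is free of spurious approximate stationary points. On the same domains, with a given background force and a polynomially large control cost, velocity tracking and its least-squares penalization are NP-hard. The proofs exploit the fact that a weak vortex around a very small obstacle can reverse the sign of its drag.

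## 1 Introduction

Least-squares methods aim to give every partial differential equation the advantages of a minimization problem. Bochev and Gunzburger [4] carried out this program for optimal control problems governed by the Stokes equations. They used a least-squares functional in two ways: as a penalty added to the cost, and as a constraint, with its Euler–Lagrange equation replacing the state equation. The second method is the one they recommend. It works because the only stationary point of the functional is the Stokes flow. A recent treatment of linear state equations is given in [10].

The applications behind this work concern the Navier–Stokes equations [2, 3], for which least-squares functionals have been in use at least since [5]. Their zeros are the solutions, as are those of the self-dual functional of [11]. Their stationary points are known to be solutions under smallness conditions of the kind that give uniqueness [14]. One would like to know whether some better functional, perhaps with other norms or additional variables, restores the situation of [4] in general. A spurious stationary point would discredit only one functional, and Millikan's classical nonexistence theorem [15] covers only Lagrangians of a special form.

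Complexity theory allows all functionals to be treated at once. Finding an approximate stationary point of a computable smooth function is a local search problem, and belongs to the class PLS. Finding an approximate Brouwer fixed point is complete for the class PPAD [17], which is believed not to be contained in PLS; see [9].

In this paper, we prove that finding a steady planar no-slip flow in a perforated disc is PPAD-hard (Theorem 5.1). The domain is part of the input, and its holes are exponentially small. It follows that the constraining method of [4] has no general and efficient Navier–Stokes analogue unless PPAD ⊆ PLS (Theorem 5.2). For the penalty method, we show that global minimization is NP-hard on the same domains when a background force is given and the control cost is large (Theorem 6.2).

Fluid flows are known to be able to compute. The particle paths of certain steady flows on Riemannian three-manifolds are Turing complete [8], and forced time-dependent flows in three dimensions can detect halting [16]. Those results construct a particular flow. Here an algorithm may return any steady solution, so *all* solutions must be described, in a regime where uniqueness can fail. We know of no earlier hardness result for the planar problem.

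The construction has two stages. First, we surround very small obstacles by weak vortices and obtain a friction coefficient of any complex value. That small obstacles produce positive friction is classical [1, 6], and we use the oscillating test functions of those papers. The linearization about a point vortex appears in [13], and the difficulties of the planar energy method for such flows are discussed in [12]. What matters here is that the resulting *negative* friction also governs the energy inequality, so that solutions of every amplitude are controlled. Second, we use this friction to build neutral vortices and couple them into a circuit. Programming an equation on a degenerate kernel is an idea taken from the realization theory for parabolic equations [18].

The search problems are defined in §2, and the two stages are carried out in §3 and §4. The consequences for constraining and for penalization are drawn in §5 and §6. In §7, we discuss the scope of the results.

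## 2 Search problems for flows and networks

We identify $\mathbb R^2$ with $\mathbb C$, so that $z\cdot w=\operatorname{Re}(\bar zw)$ and $\nabla^\perp\psi=i\nabla\psi$. Complex functions act on vector fields by multiplication. Polar coordinates are $(r,\vartheta)$. The real $L^2$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, and a set written as a subscript restricts them to that set. The letter $C$ denotes constants.

### 2.1 Steady flows

Let $V(\Omega)$ be the space of divergence-free fields in $[H^1_0(\Omega)]^2$, extended by zero. The form $c(u,v,\xi)=(u\cdot\nabla v,\xi)$ is antisymmetric in $v$ and $\xi$. For the problem

$$-\Delta u+u\cdot\nabla u+\nabla p=f,\quad \nabla\cdot u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{2.1}$$

and for $u\in V(\Omega)$, define

$$\operatorname{res}(u;f)=\sup_{\xi\in V(\Omega),\ \|\nabla\xi\|=1}\big[(\nabla u,\nabla\xi)+c(u,u,\xi)-(f,\xi)\big].$$

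Weak solutions are the fields with zero residual, and at least one exists by Leray's theorem [19]. The functional $\mathcal K=\frac12\operatorname{res}^2$ is the analogue of the negative-norm functional of [4], restricted to divergence-free fields and minimized over the pressure. The *local Reynolds number* of $u$ is

$$\operatorname{Rey}(u)=\sup_{x,r}\ \frac1r\int_{B(x,r)}|u|.$$

The scaling $u\mapsto Ru(R\,\cdot)$, $f\mapsto R^3f(R\,\cdot)$ preserves $\|u\|$ and $\operatorname{Rey}(u)$, and multiplies the residual by $R$.

A *perforated disc* is a disc from which finitely many disjoint closed interior discs are removed. An *elementary field* is a finite sum of polynomial fields of degree at most five, each restricted to a disc or an annulus. All centers, radii and coefficients are rational and written in binary.

**Steady-Flow.** *Given a perforated unit disc $\Omega$, an elementary field $f$, and an integer $m$ in unary, find to within $1/m$ the averages over the squares of the grid $m^{-1}\mathbb Z^2$ that meet $\Omega$ of some $u\in V(\Omega)$ with $\operatorname{res}(u;f)\le 1/m$.*

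The averages of any weak solution provide a valid answer.

### 2.2 Cubic networks

A *cubic network* consists of $N\ge2$ distinct nodes $\omega_j\in\mathbb Z[i]$ with $|\omega_j|\le N$, a matrix $W$, and a vector $b$. The entries of $W$ and $b$ lie in $\frac13\mathbb Z$, and

$$W_{ji}=0\ \text{ unless }0<|\omega_j-\omega_i|\le2,\qquad |b_j|+\sum_i|W_{ji}|\le1 .$$

An *equilibrium* is a vector $t\in\mathbb R^N$ such that

$$|t_j^3-(Wt)_j-b_j|\le 1/100\qquad\text{for all }j. \tag{2.2}$$

Looking at the largest component shows that $|t|_\infty\le1.01$.

We use the problem Pure-Circuit, which is PPAD-complete [7, Theorem 2.1]. An instance is a circuit, possibly with cycles, in which each variable is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate has two inputs. Its output is $1$ if both are $0$, and is $0$ if either is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

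**Proposition 2.1** *Finding an equilibrium of a cubic network is PPAD-hard.*

*Proof:* Call $(Wt)_j+b_j$ the drive of node $j$. A *relay* is a node whose drive is the value of one other node. A NOR gate is represented by a node with drive $-(t'+t''+1)/3$, where $t'$ and $t''$ are the values of two relays. A PURIFY gate is represented by two nodes with drives $(2t'+1)/3$ and $(2t'-1)/3$, both reading the same relay.

Place the three terminals of each gate at consecutive even points of row $0$, with the single output or single input in the middle. Reserve one of the rows $4,6,8,\dots$ for each variable. From the gate node producing a variable, a wire of relays climbs to the reserved row, runs along it, and descends to every terminal that reads the variable. A vertical wire skips the lattice point at which it crosses another row. Isolated nodes are added, if necessary, to ensure $|\omega_j|\le N$.

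Given an equilibrium, read each variable at the second relay of its wire: it is $1$ if $t_j\ge0.9$, is $0$ if $t_j\le-0.9$, and is $\bot$ otherwise. By (2.2), either inequality persists along the rest of the wire. If the drive of a gate node has modulus at least $0.26$, then that node and the next two relays have the sign of the drive, with moduli at least $0.6$, $0.8$ and $0.9$.

The drive of a NOR node is at least $0.26$ if both inputs are $0$, and at most $-0.29$ if one input is $1$. If $|t'|\ge0.9$, both PURIFY drives have the sign of $t'$ and modulus at least $0.26$. For every $t'$, one of them has modulus at least $1/3$. Thus both rules hold. $\square$

## 3 Friction of either sign from small obstacles

### 3.1 A single obstacle

Let $\mathcal A=\{\varrho e^{-T}<|x|<\varrho\}$, where $\varrho$ is rational and $T\ge4$ is an integer multiple of $\log2$. Write $r=\varrho e^{s-T}$, so that $0<s<T$. Let $kT\in\{0,3\pi/2,-3\pi/2\}$, and choose a rational $\mu$ with $|\mu+2k|\le T^{-2}$.

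We put the vortex $U=i\mu x\,P(|x|^2)$ on $\mathcal A$. Here $P(\lambda)=1/\lambda$, except on the innermost and outermost dyadic rings of $\mathcal A$. On those rings, $P$ is the cubic that joins $1/\lambda$ to zero in a $C^1$ manner. Then $|U|\le C/(Tr)$, the field $\Delta U$ is elementary, and $U\cdot\nabla U$ is a gradient. Define

$$L_{\mathcal A}(v,\xi)=(\operatorname{curl}v,\operatorname{curl}\xi)_{\mathcal A}+c(U,v,\xi)+c(v,U,\xi)$$

and

$$z=\frac{4\pi ik}{1-e^{-ikT}}=\begin{cases}4\pi/T,&k=0,\\ 3\pi^2(-1\pm i)/T,&kT=\pm3\pi/2,\end{cases} \tag{3.1}$$

where the first case is understood as a limit. The next result shows that $z$ is the drag coefficient of the obstacle.

**Proposition 3.1** *Let $v\in[H^1(\mathcal A)]^2$ be divergence free and vanish on the inner circle, and let $\langle v\rangle$ be its mean on the outer circle. Then*

$$L_{\mathcal A}(v,v)\ge \operatorname{Re}z\,|\langle v\rangle|^2-CT^{-1/2}\|\nabla v\|_{\mathcal A}^2, \tag{3.2}$$

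$$L_{\mathcal A}(v,v)\ge\tfrac18\|\operatorname{curl}v\|^2_{\mathcal A}-CT^{-1}|\langle v\rangle|^2-CT^{-1/2}\|\nabla v\|_{\mathcal A}^2. \tag{3.3}$$

*For each $\zeta\in\mathbb C$ there is a divergence-free field $\xi_\zeta$, equal to $0$ near the inner circle and to $\zeta$ near the outer circle, with $|\xi_\zeta|\le C|\zeta|$ and $\|\nabla\xi_\zeta\|_{\mathcal A}\le CT^{-1/2}|\zeta|$, such that for all such $v$*

$$\big|L_{\mathcal A}(v,\xi_\zeta)-(z\langle v\rangle)\cdot\zeta\big|\le CT^{-1}|\zeta|\,\|\nabla v\|_{\mathcal A}. \tag{3.4}$$

*Proof:* Let $\xi$ be a second field of the same kind as $v$, and let $v_0(s)$, $\xi_0(s)$ be the angular means. Since $v$ is divergence free,

$$i\,r\operatorname{curl}v=e^{-i\vartheta}(\partial_s-i\partial_\vartheta)v .$$

The coefficient of $e^{-i\vartheta}$ in $r\operatorname{curl}v$ is therefore $-iv_0'$. Hence the modes $e^{\pm i\vartheta}$ contribute exactly $4\pi\int_0^Tv_0'\cdot\xi_0'\,ds$ to $(\operatorname{curl}v,\operatorname{curl}\xi)_{\mathcal A}$.

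Integration by parts gives

$$c(U,v,\xi)+c(v,U,\xi)=-2\int_{\mathcal A}\operatorname{Re}(\bar U\bar v\,\bar\partial\xi)=\mu\iint r^2P(r^2)\operatorname{Re}\big(i\bar v\,(\partial_s+i\partial_\vartheta)\xi\big)\,ds\,d\vartheta .$$

The last integral is diagonal in the angular modes. By Wirtinger's inequality, the nonzero modes contribute at most $CT^{-1}\|\nabla v\|_{\mathcal A}\|\nabla\xi\|_{\mathcal A}$. In the zero mode we replace $\mu r^2P(r^2)$ by $-2k$. Since $|v_0|\le T^{1/2}\|v_0'\|_{L^2(0,T)}$, this costs at most $CT^{-1/2}\|\nabla v\|_{\mathcal A}\|\nabla\xi\|_{\mathcal A}$.

Up to these errors, $L_{\mathcal A}(v,\xi)$ is the contribution of the remaining vorticity modes plus $Q(v_0,\xi_0)$, where

$$Q(p,q)=4\pi\int_0^T(p'+ikp)\cdot q'\,ds .$$

Let $E(s)=(1-e^{-iks})/(1-e^{-ikT})$, with $E(s)=s/T$ if $k=0$. Writing $v_0'+ikv_0=e^{-iks}(e^{iks}v_0)'$ and using $v_0(0)=0$, we find

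$$Q(v_0,\zeta E)=(z\langle v\rangle)\cdot\zeta . \tag{3.5}$$

The function $q=v_0-\langle v\rangle E$ vanishes at both ends, and $E'+ikE$ is constant. Hence

$$Q(v_0,v_0)=\operatorname{Re}z\,|\langle v\rangle|^2+Q(q,q).$$

Expand $q$ in the functions $e^{2\pi ins/T}$. Since $|k|\le\frac34\cdot\frac{2\pi}T$, we obtain $Q(q,q)\ge\pi\int|q'|^2$. Together with $\int|E'|^2\le C/T$, this proves (3.2) and (3.3).

Finally, modify $E$ on $[0,1]$ and $[T-1,T]$ to a smooth function $E_1$ that is $0$ near $0$ and $1$ near $T$, with $|E_1'|+|E_1''|\le C/T$. Set

$$\xi_\zeta=\nabla^\perp\operatorname{Im}(\zeta E_1\bar x)=\zeta\big(E_1+\tfrac12E_1'\big)-\tfrac12\,\overline{\zeta E_1'}\,e^{2i\vartheta}.$$

This field satisfies the stated bounds, and its vorticity contains only the modes $e^{\pm i\vartheta}$. The derivative of its angular mean differs from $\zeta E'$ by at most $C|\zeta|/T$ in $L^2(0,T)$. Thus (3.4) follows from (3.5). $\square$

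### 3.2 Many obstacles

We now show that every solution of (2.1) in a suitable perforated disc, after subtraction of a known field, nearly solves an equation with a prescribed friction term $Zv$. Constants may depend on the bound $M_0$ below.

**Proposition 3.2** *Let $D=B(0,R)$ with $R\ge1$ an integer, let $0<\eta<1$, and let $Z:D\to\mathbb C$ be measurable with $|Z|\le M_0$. There are a perforated disc $\Omega\subset D$, a field $U\in V(\Omega)$ with $\Delta U$ elementary, and a number $\gamma\ge(\eta/2R)^C$, such that $\|U\|\le CR$, $\operatorname{Rey}(U)\le\eta$, and the following holds.*

*If $\|g\|\le1$, $u\in V(\Omega)$ and $\operatorname{res}(u;-\Delta U+g)\le\gamma$, then there is $v\in V(D)$ such that, with $S=1+\|v\|^2$,*

$$\|u-U-v\|\le\eta S^{1/2}, \tag{3.6}$$

$$\big|(\nabla v,\nabla\xi)+(Zv,\xi)+c(v,v,\xi)-(g,\xi)\big|\le\eta S\|\nabla\xi\|\qquad\forall\xi\in V(D), \tag{3.7}$$

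$$\|\nabla v\|^2+(Zv,v)\le(g,v)+\eta S. \tag{3.8}$$

*The data $\Omega$, $U$, $\gamma$ can be computed in time polynomial in $R/\eta$ from inverse polynomial approximations to the means of $Z$ over grid squares.*

*Proof: Construction.* Take a grid of small dyadic side $h$. In each square $Q\subset D$, choose three rational points $x_\nu$ at distance at least $h/4$ from each other and from $\partial Q$. Center at each of them an annulus $\mathcal A_\nu$ as in §3.1, with $\varrho=h^2$, using each of the three values of $kT$ once. The mean $Z_Q$ of $Z$ satisfies

$$Z_Q=(2M_0+\operatorname{Re}Z_Q)+\big(M_0+\tfrac12\operatorname{Im}Z_Q\big)(-1+i)+\big(M_0-\tfrac12\operatorname{Im}Z_Q\big)(-1-i).$$

By (3.1), we can choose the three lengths $T_\nu$, all comparable to $h^{-2}$, so that the three numbers $z_\nu$ add up to $h^2Z_Q+O(h^3)$.

Remove the inner discs to obtain $\Omega$, and let $U$ be the sum of the vortices. There are at most $CR^2h^{-2}$ of them. Hence $\|U\|\le CR$, and the set $\{|U|>\lambda\}$ has area at most $C(Rh/\lambda)^2$. The latter bound gives $\operatorname{Rey}(U)\le CRh$. We take $\gamma=h$.

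Put $w=u-U$ and $X=\|\nabla w\|$. Since $c(U,U,\xi)=0$,

$$|L(w,\xi)+c(w,w,\xi)-(g,\xi)|\le h\|\nabla\xi\|\qquad\forall\xi\in V(\Omega), \tag{3.9}$$

where $L(w,\xi)=(\operatorname{curl}w,\operatorname{curl}\xi)+c(U,w,\xi)+c(w,U,\xi)$.

Let $\mathcal E\subset V(D)$ be spanned by the Stokes eigenfunctions with eigenvalues at most $\Theta\ge1$, and let $v$ be the orthogonal projection of $w$ onto $\mathcal E$. Ladyzhenskaya's inequality and elliptic regularity give

$$\|\xi\|\le\Theta^{-1/2}\|\nabla\xi\|,\quad\|\xi\|_{L^4}\le C\Theta^{-1/4}\|\nabla\xi\|\qquad\text{for }\xi\perp\mathcal E, \tag{3.10}$$

and $\|\xi\|_{C^1}\le(2R\Theta)^C\|\nabla\xi\|$ for $\xi\in\mathcal E$. We call a quantity *negligible* if it is bounded by

$$\big[(2R)^C\Theta^{-1/4}+(2R\Theta)^Ch^{1/2}\big](1+X^2).$$

Let $w_\nu$ be the mean of $w$ on the outer circle of $\mathcal A_\nu$. It differs from the mean over the square $Q$ containing it by at most $C|\log h|^{1/2}\|\nabla w\|_Q$. Apply Poincaré's inequality on the squares and on the uncovered boundary layer. For $\xi\in\mathcal E$ with $\|\nabla\xi\|=1$, it shows that

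$$\sum_\nu\operatorname{Re}z_\nu|w_\nu|^2-(Zw,w)\quad\text{and}\quad\sum_\nu(z_\nu w_\nu)\cdot\xi(x_\nu)-(Zw,\xi) \tag{3.11}$$

are negligible. It also gives $\sum h^2|w_\nu|^2\le C\|w\|^2+ChX^2$.

*Energy.* Take $\xi=w$ in (3.9), so that the cubic term vanishes. By (3.3), $X^2\le C(1+\|w\|^2)$ for small $h$. By (3.10), it follows that

$$1+X^2\le CS\qquad\text{for large }\Theta. \tag{3.12}$$

Let $D'$ be the part of $D$ outside the discs $B(x_\nu,h^2)$. These discs have total area at most $CR^2h^2$. Since $\|\nabla v\|^2=(\operatorname{curl}w,\operatorname{curl}v)$, we obtain

$$\|\nabla v\|\le\|\operatorname{curl}w\|_{D'}+(2R\Theta)^ChX.$$

Now use (3.2) in place of (3.3), and then (3.11) and (3.10). This gives (3.8) with a negligible error in place of $\eta S$.

*The equation.* Let $\xi\in\mathcal E$ with $\|\nabla\xi\|=1$. Replace the stream function of $\xi$ by its affine Taylor polynomial on each $B(x_\nu,h^2)$, using a cutoff supported in $B(x_\nu,2h^2)$. This changes $\nabla\xi$ by at most $CRh\|\xi\|_{C^1}$ in $L^2$, and makes the field equal to $\xi(x_\nu)$ on $B(x_\nu,h^2)$. Replace that constant by $\xi_\zeta$ with $\zeta=\xi(x_\nu)$. The result $\xi^h$ lies in $V(\Omega)$, and

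$$\|\nabla\xi^h\|\le(2R\Theta)^C,\qquad\|\xi^h-\xi\|_{L^4}\le(2R\Theta)^Ch^{1/2}.$$

Insert $\xi^h$ into (3.9). By (3.4) and (3.11), the quantity $(\nabla w,\nabla\xi)+(Zw,\xi)+c(w,w,\xi)-(g,\xi)$ is negligible. We may replace $w$ by $v$ here. Indeed, the first term is unchanged, and the others are handled by (3.10) and $c(w,w,\xi)=-c(w,\xi,w)$.

If instead $\xi\perp\mathcal E$, the first term in (3.7) vanishes and the other three are negligible by (3.10).

It remains to choose $\Theta$, and then $1/h$, of the order of sufficiently large fixed powers of $2R/\eta$. Then (3.10) and (3.12) yield (3.6)–(3.8). $\square$

**Remark 3.3** Inequality (3.8) does not follow from (3.7), which would give an error cubic in $v$. The quadratic error in (3.8) is what will exclude large solutions.

## 4 Networks of neutral vortices

### 4.1 A neutral vortex

Let $B=B(0,1)$, and let $\chi=ix\mathbf 1_B$. Equip $V(\mathbb R^2)$ with the inner product

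$$a(v,\xi)=(\nabla v,\nabla\xi)+\Lambda(v,\xi)$$

and the corresponding norm $\|\cdot\|_a$.

**Proposition 4.1** *There are an integer $\Lambda\ge1$ and a number $A>\Lambda$ such that the form $a(v,\xi)-A(v,\xi)_B$ is positive semidefinite on $V(\mathbb R^2)$. Its kernel is spanned by a circular field $\phi=\Phi(r)\,ie^{i\vartheta}$ with $(\phi,\chi)=1$. For $r\ge1$, $\Phi$ is a nonzero multiple of the Bessel function $K_1(\sqrt\Lambda\,r)$.*

*Proof:* Let $0<\lambda_1\le\lambda_2$ be the first two min–max values of

$$\big(\|\nabla v\|^2+\Lambda\|v\|^2_{\mathbb R^2\setminus B}\big)\big/\|v\|_B^2 .$$

By Rellich's theorem, as $\Lambda\to\infty$ they increase to the first two Stokes eigenvalues of $B$, namely $j_{1,1}^2<j_{2,1}^2$. Fix $\Lambda$ such that $\lambda_2>j_{1,1}^2$, and put $A=\Lambda+\lambda_1$.

The first eigenfunction is simple, so it is rotation invariant and hence circular. Its profile is a multiple of $J_1(\sqrt{\lambda_1}\,r)$ inside $B$ and of $K_1(\sqrt\Lambda\,r)$ outside, matched in $C^1$. Neither multiple can vanish. The inner profile has one sign because $\lambda_1\le j_{1,1}^2$, so the normalization is possible. $\square$

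The matching condition determines $\lambda_1$ by bisection, so $A$ and $\Phi$ are computable in polynomial time. We shall also use the solution operator of $a(v,\xi)=(F,\xi)$ on $V(\mathbb R^2)$. This is convolution with the Brinkman kernel, which together with its gradient is $O(|x|^{-2})$ at infinity.

### 4.2 Perturbations with prescribed response

Consider a field $w=\nabla^\perp\big(F(r)\cos(m\vartheta+\vartheta_0)\big)$ of *order* $m\ge1$. Let $F\in C^4$ vanish for $r\le2$, be piecewise polynomial on $[2,3]$, and be a multiple of $r^{-m}$ for $r\ge3$. We call $w$ *admissible* if

$$\int_0^\infty G\,\frac{dr}r=0,\qquad\text{where } G=\Lambda F-F''-\frac{F'}r+\frac{m^2F}{r^2}.$$

Integration by parts turns this into $\int F\,(\Lambda r^{-1}+(m^2-4)r^{-3})\,dr=0$. This is one linear condition, with a positive weight on $r\ge2$. It can be met with any prescribed multiple of $r^{-m}$, and also by a nonzero compactly supported $F$. Finite sums of admissible fields are called admissible too.

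**Proposition 4.2** *For every admissible $w$ there is a bounded complex function $z[w]$, supported in $2\le r\le3$ and with zero angular mean, such that*

$$(z[w]\phi,\xi)=-a(w,\xi),\qquad(z[w]\xi,\phi)=0\qquad\forall\xi\in V(\mathbb R^2).$$

*Proof:* It suffices to treat a single order, with $\vartheta_0=0$. Put $\Pi(r)=\int_0^r mG\,ds/s$ and $\Gamma=m\Pi/r-G'$. Direct differentiation gives

$$(\Lambda-\Delta)w=\nabla(\Pi\sin m\vartheta)-\Gamma\cos m\vartheta\;ie^{i\vartheta}. \tag{4.1}$$

For $r\ge3$, admissibility gives $\Pi=-G$, and therefore $\Gamma=0$.

Let $\pi_0=r\Gamma\sin(m\vartheta)/(2m)$, and define $z[w]=\overline{\nabla\pi_0/\phi}$. Then $\overline{z[w]}\phi=\nabla\pi_0$ is orthogonal to divergence-free fields, which proves the second identity. Moreover,

$$z[w]\phi=-\nabla\pi_0+\Gamma\cos m\vartheta\;ie^{i\vartheta},$$

so the first identity follows from (4.1). $\square$

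Two admissible fields are fixed once and for all.

The first, $Y$, has order $1$, with $\vartheta_0=0$ and $F=1/r$ for $r\ge3$. For this field, $\int_0^\infty\Gamma r\,dr=r(\Pi-G)|_{r=3}=-2\Lambda$. Therefore, by (4.1),

$$a(\nabla^\perp\Psi,Y)=2\pi\Lambda\,\partial_1\Psi(0) \tag{4.2}$$

whenever $\nabla^\perp\Psi\in V(\mathbb R^2)$ and $\Psi$ is harmonic on $B(0,4)$.

The second, $y$, has order $2$, and is nonzero and compactly supported. Put

$$n(v,\xi)=c(\phi,v,\xi)+c(v,\phi,\xi).$$

If $\psi$ is the stream function of $y$, then the curl of $\phi\cdot\nabla y+y\cdot\nabla\phi$ equals $r^{-1}\Phi\,\partial_\vartheta(\Delta-\Lambda)\psi$, which does not vanish identically. Hence there is a smooth divergence-free field $\xi^0$, supported in $B(0,3)$, with

$$n(y,\xi^0)=1 . \tag{4.3}$$

Because $\phi\cdot\nabla\phi$ is a gradient, $n(y,\phi)=0$. The Fredholm alternative provides $y'\in V(\mathbb R^2)$, $a$-orthogonal to $\phi$, with

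$$a(y',\xi)-A(y',\xi)_B=-n(y,\xi)\qquad\forall\xi\in V(\mathbb R^2). \tag{4.4}$$

By (4.3) and Proposition 4.1, the number $c_3=-n(y,y')$ is positive. We multiply $y$ by a fixed rational number so that $|c_3-1|\le10^{-5}$. Both $y'$ and $\nabla y'$ are $O(r^{-2})$, since $y'$ is the Brinkman potential of a compactly supported source.

### 4.3 The array

Let a cubic network be given. We first express its couplings by multipoles. For each $e\in\mathbb Z[i]$ with $0<|e|\le2$, let $\pi_e$ be the Lagrange polynomial that is $1$ at $1/e$ and vanishes at the reciprocals of the other such points. Put

$$H_e(\omega)=(e/\omega)^l\,\pi_e(1/\omega),\qquad H_i=\sum_jW_{ji}H_{\omega_j-\omega_i}.$$

Define $K_{jj}=0$ and $K_{ji}=\operatorname{Re}H_i(\omega_j-\omega_i)$ for $i\ne j$. Then $K_{ji}=W_{ji}$ when $|\omega_j-\omega_i|\le2$. At all other lattice points, $|H_e(\omega)|\le C(2/|\omega|)^l$ with $C$ independent of $l$. We can therefore fix an absolute constant $l\ge4$ such that

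$$\sum_i|K_{ji}-W_{ji}|\le10^{-5}\qquad\text{for all }j. \tag{4.5}$$

Let $l'\ge l$ be an absolute bound for the degrees of the $H_e$ in $1/\omega$.

In the rest of this section, $X\lesssim X'$ and $X=O(X')$ mean $|X|\le N^CX'$ with an absolute constant $C$. We let $d$ be a sufficiently large fixed power of $N$, and set

$$\sigma=d^{-3l'},\qquad\tau=d^{-2l'},\qquad\kappa=\sigma^5,\qquad R=1/\kappa,\qquad\eta=\kappa^3 .$$

Note that $\tau^2\le\sigma/d$ and $\sqrt\tau\le d^{-4}$.

Put $P_j=d\omega_j$ and $\mathcal B=\bigcup_jB(P_j,1)$. A subscript $j$ on one of the fields of §§4.1–4.2 denotes its translate to $P_j$. The profile of $\phi_j$ and the stream function of $y'_j$ are also cut off radially between distances $d/4$ and $d/3$. This changes these fields in $\|\cdot\|_a$ by $O(e^{-d/5})$ and $O(1/d)$, respectively. The $\phi_j$ remain circular and have disjoint supports, so

$$c(\phi_i,\phi_j,\xi)=0\qquad\forall i,j,\quad\forall\xi\in V(\mathbb R^2). \tag{4.6}$$

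Let $n_j$ be the form $n$ with $\phi_j$ in place of $\phi$, and put

$$\ell(v,\xi)=a(v,\xi)-A(v,\xi)_{\mathcal B}.$$

**Proposition 4.3** *We have $\ell(\phi_j,\xi)=O(e^{-d/5}\|\xi\|_a)$. Moreover, $\|w\|_a^2\le C\ell(w,w)$ for every $w\in V(\mathbb R^2)$ that is $a$-orthogonal to all the $\phi_j$.*

*Proof:* The first assertion follows from the exponential decay of $\phi$. For the second, we use the Birman–Schwinger principle. Write $\ell(v,\xi)=a(v-\mathcal Tv,\xi)$. The nonzero eigenvalues of $\mathcal T$ are those of $A$ times the Brinkman convolution, restricted to $\bigoplus_jL^2(B(P_j,1))$.

By Proposition 4.1, each diagonal block has the simple eigenvalue $1$, and its other eigenvalues are at most $1-2c_0$ for an absolute constant $c_0>0$. The off-diagonal part has norm $O(d^{-2})$. Hence $I-\mathcal T$ has at most $N$ eigenvalues below $c_0$.

The $N$ orthogonal fields $\phi_j$ are null vectors of $I-\mathcal T$ up to $O(e^{-d/5})$. Their span therefore makes an angle $O(e^{-d/5})$ with the spectral subspace of those eigenvalues. The claim follows. $\square$

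Let $E_i$ be an admissible field centered at $P_i$ whose stream function, beyond distance $3$, is $\operatorname{Re}h_i(x-P_i)$. Here $h_i$ is the rational function that vanishes at infinity and satisfies $2\pi\Lambda h_i'(x)=H_i(x/d)$. Only orders from $3$ to $l'-1$ occur in $E_i$. Set

$$p_j=y_j+\frac\sigma dE_j,\qquad s_j=y_j+\sigma dY_j .$$

From these definitions,

$$\|p_j-y_j\|_a+\|s_j-y_j\|_a\lesssim\tau,\qquad|p_j|+|s_j|\lesssim\frac\sigma d\ \text{ on }\operatorname{supp}\phi_i\ \ (i\ne j). \tag{4.7}$$

Also, $y_j$, $p_j$ and $s_j$ vanish on $B(P_j,1)$.

Fields of different orders about one center are orthogonal with respect to $a$. For $i\ne j$, the fields $p_i$ and $s_i$ are harmonic gradients near $P_j$, and so are $a$-orthogonal to $y_j$. With (4.2), this gives

$$a(p_i,s_j)=\delta_{ij}\,a(y,y)+\sigma^2K_{ji}. \tag{4.8}$$

Define

$$z=\sum_j\big(z[p_j]+\overline{z[s_j]}\big),\qquad\beta=\frac{a(y,y)}{\|\phi\|_B^2},\qquad Z=\Lambda-A\mathbf 1_{\mathcal B}+\kappa z+\kappa^2\beta\mathbf 1_{\mathcal B}.$$

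Proposition 4.2 gives, for all $\xi\in V(\mathbb R^2)$,

$$(z\phi_j,\xi)=-a(p_j,\xi),\qquad(z\xi,\phi_j)=-a(\xi,s_j),\qquad(z\phi_i,\phi_j)=0 . \tag{4.9}$$

In particular, $a(p_i,\phi_j)=0$ for all $i$ and $j$.

The function $Z$ is bounded by an absolute constant, and its means can be computed by quadrature in polynomial time. Apply Proposition 3.2 to obtain $\Omega$, $U$ and $\gamma$. For $b'\in\mathbb R^N$ and $u\in V(\Omega)$, put

$$f[b']=-\Delta U+\kappa^2\sigma^3\sum_jb'_j\chi_j,\qquad t_j(u)=\sigma^{-1}(u,\chi_j).$$

The domain $\Omega$ and the elementary field $f[b]$ are computed in time polynomial in $N$. The numbers $R$, $1/\sigma$ and $1/\gamma$ are polynomially bounded.

### 4.4 Description of all solutions

**Theorem 4.4** *Let $|b'|_\infty\le5$, and let $u\in V(\Omega)$ satisfy $\operatorname{res}(u;f[b'])\le\gamma$. Then $\|u\|\le CR$ and $\operatorname{Rey}(u)\le1/N$. Moreover, $t=t(u)$ satisfies*

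$$|t|_\infty\le2,\qquad|t_j^3-(Wt)_j-b'_j|\le1/200\quad\text{for all }j.$$

*Proof:* Let $v$ be given by Proposition 3.2. Write

$$v=\phi_\alpha+\kappa w,\qquad\phi_\alpha=\sum_j\alpha_j\phi_j,\qquad a(w,\phi_j)=0\ \text{ for all }j.$$

The subscript $\alpha$ has the same meaning in $y_\alpha$, $p_\alpha$, $s_\alpha$ and $n_\alpha$. Put $\Sigma=1+|\alpha|^2+\|w\|_a^2$. We shall use three consequences of (3.7) and (3.8), all simplified by (4.6), (4.9) and Proposition 4.3.

Dividing (3.7) by $\kappa$ gives

$$\ell(w,\xi)-a(p_\alpha,\xi)+n_\alpha(w,\xi)=O(\kappa\Sigma\|\xi\|_a)\qquad\forall\xi\in V(D). \tag{4.10}$$

Next, $c(v,v,\phi_j)=-\kappa^2n_j(w,w)$. Taking $\xi=\phi_j$ in (3.7) and dividing by $\kappa^2$ gives

$$-a(w,s_j)+\alpha_ja(y,y)-n_j(w,w)=\sigma^3b'_j+O(\kappa\Sigma). \tag{4.11}$$

Finally, dividing (3.8) by $\kappa^2$ gives

$$\ell(w,w)-a(p_\alpha+s_\alpha,w)+|\alpha|^2a(y,y)\le\sigma^3b'\cdot\alpha+O(\kappa\Sigma). \tag{4.12}$$

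*Step 1: there are no large solutions.* Put $M=|\alpha|+\sigma$. Since $y_\alpha$ vanishes on $\mathcal B$, the left side of (4.12) equals

$$\ell(w-y_\alpha,w-y_\alpha)-a(p_\alpha+s_\alpha-2y_\alpha,w).$$

The field $w-y_\alpha$ is $a$-orthogonal to the $\phi_j$. Proposition 4.3 and (4.7) therefore give

$$\|w-y_\alpha\|_a^2\lesssim\tau|\alpha|\,\|w\|_a+\sigma^3|\alpha|+\kappa\Sigma .$$

Absorbing the terms in $\|w\|_a$, we obtain $\|w\|_a\lesssim M$. Then $\kappa\Sigma\lesssim\tau M^2$, and

$$\|w-y_\alpha\|_a\lesssim\sqrt\tau\,M. \tag{4.13}$$

Take $\xi=\xi^0_j$ in (4.10). By (4.13) and (4.7), the first two terms add up to $O(\sqrt\tau M)$. By (4.3), the third term is $\alpha_j^2+O(\sqrt\tau M^2)$. Summing over $j$, we find $M^2\lesssim\sqrt\tau\,(M+M^2)$. Hence $M\lesssim\sqrt\tau$ and $\Sigma\lesssim1$.

From now on the errors in (4.10) and (4.11) are $O(\kappa)$, and $\kappa\le M^3/d$. Cutting off the stream functions of $p_j$ and $s_j$ near $\partial D$ changes these fields by $O(1/R)=O(\kappa)$ in $\|\cdot\|_a$. They may therefore be used as test functions in (4.10).

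*Step 2: the quadratic correction.* Put $\rho=w-p_\alpha$. Equation (4.10) becomes

$$\ell(\rho,\xi)=A(p_\alpha,\xi)_{\mathcal B}-n_\alpha(w,\xi)+O(\kappa\|\xi\|_a). \tag{4.14}$$

By (4.7), $\|p_\alpha\|_{\mathcal B}\lesssim M^2/d$. By (4.13) and (4.4),

$$-n_\alpha(w,\xi)=\sum_j\alpha_j^2\,\ell(y'_j,\xi)+O(M^2d^{-1}\|\xi\|_a).$$

The field $\rho-\sum\alpha_j^2y'_j$ lies within $O(M^2/d)$ of a field in $V(D)$ that is $a$-orthogonal to the $\phi_j$. Proposition 4.3 yields

$$\Big\|\rho-\sum_j\alpha_j^2y'_j\Big\|_a\lesssim M^2/d . \tag{4.15}$$

In particular, $\|\rho\|_a\lesssim M^2$ and $\|w\|_{\mathcal B}\lesssim M^2$.

*Step 3: the amplitude equation.* Write $\approx$ for equality up to $O(M^3/d)$. Taking $\xi=s_j$ in (4.14) and using (4.7), we get

$$a(\rho,s_j)\approx A(w,s_j)_{\mathcal B}-n_\alpha(w,s_j)\approx-\alpha_jn_j(w,s_j).$$

Insert this and (4.8) into (4.11). The terms containing $a(y,y)$ cancel, leaving

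$$n_j(w,\alpha_js_j-w)\approx\sigma^2(K\alpha)_j+\sigma^3b'_j . \tag{4.16}$$

On $\operatorname{supp}\phi_j$, the field $w$ equals $\alpha_jp_j+\rho$ up to a uniform error $O(M^2/d)$. After an integration by parts, the form $n_j$ is bounded when either argument is measured in $L^\infty(\operatorname{supp}\phi_j)$ and the other in $\|\cdot\|_a$. Therefore

$$n_j(w,\alpha_js_j-w)\approx\alpha_j^2\,n_j(p_j,s_j-p_j)+\alpha_j\,n_j(\rho,s_j-p_j)-n_j(w,\rho).$$

The form $n_j$ is invariant under rotations about $P_j$, and $s_j-p_j$ has no component of order $2$. So $n_j(y_j,s_j-p_j)=0$, and the first term on the right is $O(M^2\tau^2)\approx0$. The second term is $O(M^3\tau)\approx0$. By (4.13) and (4.15), the third satisfies

$$-n_j(w,\rho)\approx-\alpha_j^3\,n(y,y')=c_3\alpha_j^3 .$$

Divide (4.16) by $\sigma^3$, and put $\tilde t=\alpha/\sigma$. For large $d$, (4.5) and the bound on $|c_3-1|$ give

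$$|\tilde t_j^3-(W\tilde t)_j-b'_j|\le3\cdot10^{-5}\,(1+|\tilde t|_\infty)^3 .$$

Looking at the largest component shows that $|\tilde t|_\infty\le1.95$. The right side is then less than $10^{-3}$.

Finally, (3.6) gives $\|u-U-\phi_\alpha\|\lesssim\kappa$. Since $\operatorname{Rey}(U)\le\eta$, we have $|(U,\chi_j)|\le\eta$. Thus $|t(u)-\tilde t|_\infty\lesssim\kappa/\sigma$, which proves the assertions about $t$. The remaining bounds follow from $\|u-U\|\lesssim\sigma$ and the bounds for $U$. $\square$

## 5 Constraining by a least-squares functional

**Theorem 5.1** *Steady-Flow is PPAD-hard. For every fixed $r_0>0$, it remains so on instances in which every $u\in V(\Omega)$ with $\operatorname{res}(u;f)\le1/m$, and in particular every weak solution, has $\operatorname{Rey}(u)\le r_0$.*

*Proof:* Given a cubic network, add isolated nodes so that $N\ge1/r_0$. Construct $\Omega$ and $f[b]$ as in §4.3, and rescale to the unit disc. Take $m$ to be a sufficiently large fixed power of $N$, with $m\ge1/\gamma$. Theorem 4.4 then applies to every field $u$ that may underlie a valid output.

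The rescaled field $\chi_j$ differs from its grid averages by at most $C(R/m)^{1/2}$ in $L^2$, and $\|u\|\le CR$. The output therefore determines $t(u)$ to within $10^{-4}$ in polynomial time. The computed vector satisfies (2.2), and Proposition 2.1 completes the proof. $\square$

We now make precise what an analogue of the constraining method of [4] would have to provide. An *efficient minimization principle* for a class of instances of Steady-Flow consists of two polynomial-time algorithms.

1. The first maps an instance to a function $F\in C^1([0,1]^n)$, a Lipschitz constant for $F$ and $\nabla F$, and a positive rational tolerance. The functions $F$ and $\nabla F$ are given by well-behaved arithmetic circuits in the sense of [9].
2. The second maps every rational point that satisfies the first-order (KKT) conditions for $F$ within that tolerance to a valid output.

No convexity is assumed, and the variables of $F$ need not have a physical meaning. The allowed functions include all rational polynomials of bounded degree. In particular, they include the quartic least-squares functionals of any first-order reformulation of (2.1) with quadratic nonlinearity, for any discrete spaces and discrete Hilbert norms whose matrices can be computed in polynomial time.

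**Theorem 5.2** *If the instances of Theorem 5.1 have an efficient minimization principle, then $\mathrm{PPAD}\subseteq\mathrm{PLS}$.*

*Proof:* Finding an approximate KKT point of such a function belongs to PLS [9, Theorem 5.1]. The two algorithms reduce a PPAD-hard problem to that one. $\square$

**Remark 5.3** The field $U$ is explicit and may be supplied with the instance. Doing so affects neither theorem. The difficulty lies in the $N$ amplitudes $t_j(u)$, which are needed only to a fixed absolute accuracy.

## 6 Direct penalization by the least-squares functional

Consider the velocity tracking functional of [4] and its penalized form,

$$\mathcal J(u,\theta)=\tfrac12\|u-\hat u\|^2+\tfrac\delta2\|\theta\|^2,\qquad\mathcal J_\epsilon(u,\theta)=\mathcal J(u,\theta)+\frac1{2\epsilon}\operatorname{res}(u;f+\theta)^2,$$

for $u\in V(\Omega)$ and $\theta\in[L^2(\Omega)]^2$. Here $f$ is a given background force. The first functional is minimized subject to $\operatorname{res}(u;f+\theta)=0$, and the second without constraints. We need a converse to Theorem 4.4.

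**Proposition 6.1** *Let $\mathcal Q\subset[-2,2]^N$ be a nonempty closed box. Suppose that $t\in\mathcal Q$ whenever $t'\in\mathcal Q$ and $|t_j^3-(Wt')_j-b_j|\le1/100$ for all $j$. Then (2.1) with $f=f[b]$ has a weak solution $u$ with $t(u)\in\mathcal Q$.*

*Proof:* Let $\Pi$ and $\Pi_0$ be the projections onto $\mathcal Q$ and $[-2,2]^N$, and put

$$b'(u)=b+W\big(\Pi t(u)-\Pi_0t(u)\big).$$

This map is continuous and satisfies $|b'(u)|_\infty\le5$. The usual Leray–Schauder argument [19] therefore yields $u$ with $\operatorname{res}(u;f[b'(u)])=0$.

Let $t=t(u)$. Theorem 4.4 gives $\Pi_0t=t$ and $|t_j^3-(W\Pi t)_j-b_j|\le1/200$. Hence $t\in\mathcal Q$, and so $b'(u)=b$. $\square$

**Theorem 6.2** *Given a perforated unit disc, elementary fields $f$ and $\hat u$, and an integer $\delta$ in unary, it is NP-hard to decide whether the constrained infimum of $\mathcal J$ is less than $\frac12\|\hat u\|^2$. The same holds for the infimum of $\mathcal J_\epsilon$, with the integer $1/\epsilon$ given in unary.*

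*Proof:* Take a Boolean formula in conjunctive normal form. For each variable, introduce two relays that read each other, and let one of them, with value $t'$, feed a PURIFY gate. Use the output with drive $(2t'-1)/3$ as the positive literal, and the negation of the other output as the negative literal. Compute the formula from the literals with NOR gates, a negation being a NOR gate with equal inputs. Lay out the network as in Proposition 2.1, and let $o$ be the node at which the result is read.

In any equilibrium, at least one of the two literals of each variable has the value $0$. Declare a variable true when its positive literal is not $0$. Every false literal then has the value $0$. If the formula is unsatisfiable, some clause consists of such literals, and the NOR rule forces $t_o\le-0.9$.

If the formula is satisfiable, a satisfying assignment determines a sign for every node. With these signs, take the intervals $\pm[0.6,1.01]$ at gate nodes, $\pm[0.8,1.01]$ at the relays that immediately follow them, and $\pm[0.9,1.01]$ elsewhere. By the inequalities in the proof of Proposition 2.1, their product satisfies the hypothesis of Proposition 6.1. So there is a weak solution with $t_o(u)\ge0.9$.

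Work in $B(0,R)$, and take $f=f[b]$ and $\hat u=\lambda\chi_o$. Then

$$\mathcal J-\tfrac12\|\hat u\|^2=-\lambda\sigma t_o(u)+\tfrac12\|u\|^2+\tfrac\delta2\|\theta\|^2 .$$

Choose a polynomially bounded integer $\lambda$ such that $\lambda\sigma$ exceeds the square of the bound for $\|u\|$ in Theorem 4.4. In the satisfiable case, the solution above and $\theta=0$ give $\mathcal J_\epsilon=\mathcal J<\frac12\|\hat u\|^2$.

Conversely, suppose that $\mathcal J_\epsilon(u,\theta)<\frac12\|\hat u\|^2$. By Poincaré's inequality,

$$\operatorname{res}(u;f)\le\big(\sqrt\epsilon+R/\sqrt\delta\big)\|\hat u\| .$$

The right side is at most $\gamma$ for suitable polynomially bounded $\delta$ and $1/\epsilon$. Then $t(u)$ is an equilibrium by Theorem 4.4, and the expression for $\mathcal J$ forces $t_o(u)>0$. Hence the formula is satisfiable. This also covers constrained pairs, for which $\mathcal J_\epsilon=\mathcal J$.

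Rescaling to the unit disc changes $\delta$ and $\epsilon$ only by polynomial factors. $\square$

**Remark 6.3** Apply Proposition 6.1 to a network of $n$ disjoint pairs of relays that read each other. It gives a planar no-slip problem with at least $2^n$ steady solutions, in which every solution has $\operatorname{Rey}(u)\le1/(2n)$. Thus no smallness condition on the local Reynolds number implies uniqueness for all planar domains.

## 7 Further practicality considerations

The theorems concern worst cases, and three restrictions should be kept in mind.

First, the domain is part of the input. Nothing is proved here for a fixed domain.

Second, the holes have radii $\exp(-N^{O(1)})$, and the force grows like the inverse cube of the radius near them. The bit length of the data, the kinetic energy and the reciprocal of the accuracy are polynomially bounded, but the Dirichlet norm of the flow is not. Whether the problem remains hard when the radii and the force are polynomially bounded is left open.

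Third, Theorem 6.2 uses a background force and a polynomially large control cost. It concerns global minimization only.

The results are consistent with the convergence of least-squares methods near a nonsingular solution. What they rule out, unless PPAD ⊆ PLS, is the global property on which [4] relies: an efficiently computable functional whose stationarity condition can always stand in for the state equation.
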